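# The Optimal Distortion of Adversarially Robust Distance Sketches

Claude

*Autonomous unpublished manuscript*

## Abstract

Sketches and embeddings replace a high-dimensional point by a short summary from which its distance to a query can be approximated. Cryptographic constructions make such summaries robust to adaptively chosen inputs, but the best trade-off between length and distortion has remained open. We determine this trade-off for sketches that compress a stored point and answer queries without keeping state. On a polynomially fine grid in $n$ dimensions, approximating Euclidean distance within a factor $D\ge2$ against polynomially many adaptive queries takes $\Theta(n/D)$ bits, up to an additive $O(\log n)$. The same holds in $\ell_p$ for $1\le p\le2$. Separating Hamming distance at most $r$ from distance at least $R\le n/32$ takes $\Theta(r\log(n/R))$ bits, with the same additive term. The lower bounds come from efficient black-box attacks on arbitrary nonlinear sketches, so they also constrain robust property-preserving hashing under any cryptographic assumption.

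## 1 Introduction

Deciding from a compressed representation whether two inputs are similar is a basic operation in machine learning. It underlies retrieval, duplicate detection and biometric matching. When the inputs are independent of the compression map, very little needs to be stored. For Hamming or Euclidean distance, $O(\log Q)$ bits suffice to answer $Q$ threshold queries with a constant approximation factor (Kushilevitz et al., 2000).

This guarantee can fail when queries depend on earlier answers. Hardt and Woodruff (2013) break sufficiently compressing *linear* sketches of the Euclidean norm with polynomially many queries. Gribelyuk et al. (2025) extend the attack to integer inputs. Following Ahmadian et al. (2025), Cohen and Stemmer (2026) obtain the nearly optimal quadratic number of queries. All of these attacks rely on linearity.

Nonlinear sketches can do better. Boyle et al. (2019) introduce *robust property-preserving hashing*, in which errors may exist but are hard to find, and construct it for gap Hamming distance. Holmgren et al. (2022) decide whether the Hamming distance is at most $r$, with no gap, using $O(r\log n)$ bits and a cryptographic digest. Motivated by adversarial collisions in semantic embeddings, Bogdanov et al. (2025) treat Euclidean distance. Under a hardness conjecture, they compress a grid of side $B=n^{\Theta(1)}$ from $n$ to $m$ coordinates with distortion about $Bn/m$.

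These constructions leave open how much compression a large approximation factor can buy. Communication lower bounds do not answer the question, because the nonadaptive problem is easy. Counting arguments show that errors exist, but do not show how to find them.

We answer the question for the sketches of Definition 1 below. The table gives the optimal lengths, omitting additive $O(\log n)$ terms.

| Distance | Near / far | Optimal length | Theorems |
|---|---|---|---|
| $\ell_p$ on a fine grid, $1\le p\le2$ | $r$ / $Dr$, with $D\ge2$ | $\Theta(n/D)$ | 5 and 7 |
| Hamming | $r$ / $R$, with $R\le n/32$ | $\Theta(r\log(n/R))$ | 6 and 7 |

In particular, every robust $k$-bit Euclidean hash on a fine grid has distortion $\Omega(n/(k+\log n))$. We also obtain this bound for embeddings with real coordinates of unlimited precision, with the output dimension in place of $k$. The lower bounds remain valid when both inputs are compressed. The matching construction compresses only the stored point, and it is not computationally efficient.

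## 2 Background

This section specifies the model and fixes notation.

**Distance Sketches.** Let $(\mathcal X,d)$ be a finite metric space and let $0<r<R$. A *$k$-bit sketch* consists of an encoder and a decoder that share a random seed of arbitrary length. The encoder runs once on a point $x$ and stores $a=\mathrm{Enc}(x)\in\{0,1\}^k$. On a query $y\in\mathcal X$, the decoder $\mathrm{Dec}(a,y)$ accepts or rejects. It may use fresh randomness, but it keeps no state between queries. Neither algorithm is computationally bounded.

An answer is *wrong* if it rejects when $d(x,y)\le r$ or accepts when $d(x,y)\ge R$. The ratio $D=R/r$ is the *distortion*.

**Definition 1.** A sketch is *$Q$-robust at thresholds $(r,R)$* if every adversary that chooses $x$ independently of the seed, and then makes $Q$ adaptive queries, receives a wrong answer with probability at most $1/2$. The adversary sees only the decoder's answers.

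**Property-Preserving Hashing.** A property-preserving hash compresses both points and decides from their two digests. It is a special case of a sketch, since the decoder can hash $y$ itself. Its cryptographic adversary is given the hash function and can simulate all queries. An efficient attack in the sense of Definition 1 therefore breaks the hash.

**Notation.** We write $[B]=\{0,\dots,B-1\}$ and $\mathbb T=(\mathbb R/B\mathbb Z)^n$. For $y\in\mathbb T$, the point $\lfloor y\rceil\in[B]^n$ is obtained by rounding each coordinate modulo $B$. The letters $\xi,\zeta$ denote standard Gaussian vectors, and $P_tg(y)=\mathbb E\,g(y+\sqrt t\,\xi)$.

Our attacks work for every fixed seed and every outcome of the encoder's coins, so we fix both when analyzing them. A *failure distribution* is a distribution over queries on which the decoder is wrong with probability at least $1/10$. Fifty independent queries from it produce a wrong answer except with probability $0.9^{50}<0.006$. We do not optimize constants or the number of queries.

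## 3 Lower Bound for Euclidean and $\ell_p$ Sketches

Consider Euclidean distance, and look at how the decoder treats random perturbations of $x$ of length about $L$. If it usually rejects them, we find a rejected point at distance $O(L\sqrt{k/n})$. If it usually accepts them, we find an accepted point at distance $\Omega(L\sqrt{n/k})$. A sketch of distortion much below $n/k$ cannot avoid both outcomes for a suitable $L$. The two factors parallel the expansion and contraction of a Gaussian matrix studied by Bogdanov et al. (2025). Here they must be obtained without any structure in the sketch.

Throughout this section the domain is $[B]^n$ with the $\ell_p$ distance, where $n\ge2$ and $1\le p\le2$. The thresholds are $(r,Dr)$ with $D>1$. With $c=10^{-10}$, we assume

$$
r\ge2n^{1/p},\qquad B\ge300nr,\qquad k+\ln n\le K:=\frac{cn}{D}. \tag{1}
$$

The last condition forces $n>10^9$ and $K>1$. Set

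$$
\rho=n^{1/2-1/p}r,\qquad \tau=\frac{\rho^2}{100K},\qquad s=\frac{\rho^2}{6400n}. \tag{2}
$$

Then $2\sqrt n\le\rho\le r$ and $s/\tau=K/(64n)\le c$.

The adversary draws $X$ uniformly from $\mathbb T$ and stores $x=\lfloor X\rceil$. Let $A=\mathrm{Enc}(x)$. For each $a\in\{0,1\}^k$ define

$$
g_a(y)=\Pr[\mathrm{Dec}(a,\lfloor y\rceil)\text{ rejects}],\qquad h_a=P_sg_a,\qquad G_a=\mathbb E_S\,P_{s+S}\,g_a,
$$

where $S$ is exponential with mean $\tau$. We omit the subscript when $a=A$. One query produces a Bernoulli variable with mean $G(y)$.

Because the noise variance is random, the Laplacian of $G_a$ is controlled independently of the dimension.

**Lemma 2.** *For every $a$, the function $G_a:\mathbb T\to[0,1]$ is smooth and satisfies*

$$
\frac\tau2\,\Delta G_a=G_a-h_a,\qquad \|\nabla G_a\|_2\le\tau^{-1/2},\qquad \|\nabla^2G_a\|_F\le(s\tau)^{-1/2}. \tag{3}
$$

*Moreover, $|P_\nu G_a-G_a|\le\nu/\tau$ for all $\nu\ge0$.*

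The first identity is the resolvent equation for the heat semigroup. Randomizing the size of a perturbation so that coordinate effects telescope, and using each evaluation for all coordinates, is also familiar from fingerprinting codes (Tardos, 2003) and group-testing estimators of the Shapley value (Jia et al., 2019; Wang and Jia, 2023).

**Finding a nearby rejected point.** Suppose $G(X)\ge1/2$. Gradient ascent keeps $G$ large. As long as $h$ stays small, (3) makes $\Delta G$ positive, so the ascent expands volume. However, the points that share a typical sketch value already occupy at least about $2^{-k}$ of the torus. The expansion must therefore end soon, at a point where $h$ is large. A similar use of the Laplacian to track volume along a gradient flow appears in gravitational allocation (Chatterjee et al., 2010).

> **Algorithm 1: Volume-expanding ascent.**
>
> **Input:** the point $Y_0=X$ and query access to the decoder.
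>
> 1. Set $N=1024n$, $\eta=s/4$, $\nu=s/N$ and $M=10^4nN^3$.
> 2. For $t=0,\dots,N-1$:
>    - Draw independent pairs $(S_j,\xi_j)$ for $j\le M$.
>    - Query $\lfloor Y_t+\sqrt{s+S_j}\,\xi_j\rceil$, and let $b_j$ indicate rejection.
>    - Set $\widehat\nabla_t=\frac1M\sum_jb_j\xi_j/\sqrt{s+S_j}$.
>    - Set $Y_{t+1}=Y_t+\eta\widehat\nabla_t+\sqrt\nu\,\zeta_t$.
>
> **Output:** $Y_0,\dots,Y_N$.

**Lemma 3.** *Algorithm 1 makes $O(n^5)$ queries. With probability at least $0.96$, either $G(X)<1/2$, or some iterate satisfies $h(Y_t)>1/8$ and $Y_t=X+v$ with $\|v\|_2\le3\rho/8$.*

**Finding a distant accepted point.** If $G(X)<1/2$, we run a Metropolis chain (Metropolis et al., 1953) with energy $\beta G$. Walks that try to preserve a model's decision are used in empirical attacks (Brendel et al., 2018). In our setting, the short sketch prevents the energy from rising much, and the bounded Laplacian prevents the chain from being trapped near $X$. We state the procedure so that it also applies to the Hamming cube.

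> **Algorithm 2: Metropolis walk.**
>
> **Input:** the point $Y_0=X$, a proposal kernel $P$, a parameter $\beta>0$, and query access to the decoder.
>
> 1. Set $T=100n$ and $M=\lceil(100T\beta)^2\rceil$.
> 2. For $t=0,\dots,T-1$:
>    - Draw $Y'\sim P(Y_t,\cdot)$.
>    - Compute empirical means $\widehat G(Y_t)$ and $\widehat G(Y')$ from $M$ fresh queries each.
>    - Set $Y_{t+1}=Y'$ with probability $\min\{1,e^{-\beta(\widehat G(Y')-\widehat G(Y_t))}\}$. Otherwise set $Y_{t+1}=Y_t$.
>
> **Output:** $Y_0,\dots,Y_T$.

**Lemma 4.** *Let $\Omega$ be $\mathbb T$ or $\{0,1\}^n$. Let $X$ be uniform on $\Omega$, and let $A$ be a function of $X$ with at most $2^k$ values. Let $P$ add an independent increment with a symmetric law. Let $G_a:\Omega\to[0,1]$ be functions such that one query yields a Bernoulli variable with mean $G_A(y)$, for any chosen $y$.*

*For each $z\in\Omega$, let $F_z\subseteq\Omega$ and $\Phi_z:\Omega\to[0,H]$ be given. Suppose that $b>0$ and $0<\beta\le n$ satisfy:*

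- *(a) $PG_a-G_a\le b/\beta$ for every $a$;*
- *(b) $\mathbb E_{y'\sim P(y,\cdot)}\big(1-\Phi_z(y')+\Phi_z(y)\big)_+\le e^{-2b}/4$ whenever $y\notin F_z$;*
- *(c) $4e^{2b}\big(H+\frac{\beta}{2b}\big)\le n$ and $2^ke^{-\beta/4}\le10^{-4}/n$.*

*Then Algorithm 2 makes $O(n^5)$ queries. With probability at least $0.97$, some iterate satisfies $Y_t\in F_X$ and $G_A(Y_t)\le G_A(X)+1/4$.*

The attack runs both algorithms and then queries random perturbations of their iterates.

**Theorem 5.** *Assume (1). There is an adversary that, against every $k$-bit sketch on $([B]^n,\ell_p)$ with thresholds $(r,Dr)$, makes $O(n^5)$ queries and receives a wrong answer with probability at least $0.9$.*

Hence, for $r$ and $B$ as in (1), robustness to this many queries requires $k>cn/D-\ln n$. The adversary uses polynomially many arithmetic operations and samples from standard distributions. Taking $p=2$ and $r=2\sqrt n$ shows that every robust Euclidean hash on a grid of side at least $600n^{3/2}$ has distortion $\Omega(n/(k+\log n))$. The proofs for this section are in the Appendix.

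**Remark.** If $n$ is much larger than (1) requires, the adversary can set all but $O(D(k+1+\log D))$ coordinates to zero. The number of queries is then polynomial in $k$ and $D$ alone.

## 4 Lower Bound for Hamming Sketches

On the cube, Algorithm 2 suffices. We run it with a large value of $b$, which allows most proposals to be refused. This gives the logarithmic factor in the bound.

**Theorem 6.** *Let $1\le r<R\le n/32$ be integers, and suppose*

$$
k+\log_2(10^4n)\le\frac r8\log_2\frac n{16R}. \tag{4}
$$

*There is an adversary that, against every $k$-bit sketch on the Hamming cube with thresholds $(r,R)$, makes $O(n^5)$ queries and receives a wrong answer with probability at least $0.9$.*

*Proof.* Store a uniform $X\in\{0,1\}^n$. Let $g_a$ be the rejection probability, and let $P$ flip one uniformly chosen coordinate. Define $G_a=\frac1r\sum_{j=0}^{r-1}P^jg_a$. This is the rejection probability under the distribution $\mathcal D_y$ that applies $j$ steps of $P$ to $y$, with $j$ uniform in $\{0,\dots,r-1\}$. Take

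$$
b=\tfrac12\ln\frac n{16R},\qquad \beta=br,\qquad \Phi_z(y)=\min\{d(z,y),2R\},\qquad F_z=\{y:d(z,y)\ge2R\}.
$$

Then $b>0$, $\beta\le n$ and $H=2R$. We check the conditions of Lemma 4.

- The sum defining $G_a$ telescopes, so $PG_a-G_a=(P^rg_a-g_a)/r\le b/\beta$. This is (a).
- Outside $F_z$, a step lowers $\Phi_z$ by one with probability at most $2R/n$, and otherwise raises it by one. The expectation in (b) is thus at most $4R/n=e^{-2b}/4$.
- We have $4e^{2b}(2R+r/2)\le5n/8$. The second part of (c) is (4).

Run Algorithm 2 and make fifty queries from $\mathcal D_{Y_t}$ for each iterate. If $G(X)\ge1/2$, then $\mathcal D_X$ is a failure distribution, because it is supported within distance $r$ of $X$.

Otherwise, on the event of Lemma 4, some iterate has $d(X,Y_t)\ge2R$ and $G(Y_t)\le3/4$. Queries from $\mathcal D_{Y_t}$ then lie at distance at least $R$ from $X$ and are accepted with probability at least $1/4$. The attack fails with probability at most $0.03+0.006$. ∎

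When $R\le n^{0.99}$ and $r$ exceeds a sufficiently large constant, Theorem 6 requires $\Omega(r\log n)$ bits. Apart from the cryptographic digest, the exact-threshold hash of Holmgren et al. (2022) therefore has optimal length up to a constant factor, even among hashes that are allowed a polynomially large gap.

## 5 A Matching Construction

Both lower bounds are attained by storing a random label of a nearby center. The centers form a covering of small multiplicity, as in Erdős and Rogers (1962). Random ball coverings are also used for locality-sensitive hashing by Andoni and Indyk (2006).

Choose a radius $u\ge0$ with $2u+r<R$, taking $u>0$ in a normed space. Let $\kappa$ be the volume of a ball of radius $u+r$ divided by the volume of a ball of radius $u$. On the cube, volume means cardinality.

> **Algorithm 3: Covering sketch with failure probability $\delta$.**
>
> **Seed:** a homogeneous Poisson process of centers in the ambient space, with $\mu=\ln(4|\mathcal X|/\delta)$ expected centers per ball of radius $u$. Each center has an independent uniform $k$-bit label.
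>
> **Enc$(x)$:** return the label of a nearest center, breaking ties by a fixed rule.
>
> **Dec$(a,y)$:** accept if and only if some center within distance $u+r$ of $y$ has label $a$.

**Theorem 7.** *Let $Q\ge1$, $0<\delta\le1/2$ and $k\ge\log_2\big((e\kappa\mu Q)^2/\delta\big)$. An adversary that makes at most $Q$ adaptive calls in total to the encoder and decoder of Algorithm 3 receives a wrong answer with probability at most $\delta$. This holds even if it knows the centers and sees the encodings.*

*Put $\Lambda=\log(Q/\delta)+\log\log(4|\mathcal X|)$. With a suitable radius $u$, it suffices to take*

- *$k=18n/D+O(\Lambda)$ for a finite subset of any $n$-dimensional normed space, if $D=R/r\ge2$;*
- *$k=2r\log_2(6n/R)+O(\Lambda)$ for the Hamming cube, if $r<R\le n$ are integers.*

For polynomial $B$, $Q$ and $1/\delta$, we have $\Lambda=O(\log n)$. Theorems 5–7 thus establish the table in Section 1 for every polynomial query budget that is at least a sufficiently large constant times $n^5$.

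The construction also lets us extend the lower bound from bits to real coordinates.

**Corollary 8.** *There is a constant $c'>0$ with the following property. Let $n\ge2$, $B\ge600n^{3/2}$, $D\ge1$ and $m+\ln n\le c'n/D$. Given any map $\phi$ from $[B]^n$ into an $m$-dimensional normed space, $O(n^5)$ evaluations of $\phi$ suffice to find, with probability at least $0.8$, a pair that violates*

$$
\|x-y\|_2\le\|\phi(x)-\phi(y)\|\le D\|x-y\|_2 .
$$

*Proof.* Restrict to a subgrid of side $\lceil600n^{3/2}\rceil$ and let $r=2\sqrt n$. Compose $\phi$ with Algorithm 3 in the target space, using thresholds $(Dr,2Dr)$, $\delta=0.1$ and a budget $Q=O(n^5)$ that covers the attack of Theorem 5. Algorithm 3 needs only an upper bound on the size of its domain, so the composition can be simulated with one evaluation of $\phi$ per call. It stores $O(m+\log n)$ bits.

For small enough $c'$, Theorem 5 applies to the composition at thresholds $(r,2Dr)$. With probability at least $0.8$, the composition gives a wrong answer while the inner sketch gives none. A wrong rejection then has $\|x-y\|_2\le r$ and $\|\phi(x)-\phi(y)\|>Dr$. A wrong acceptance has $\|x-y\|_2\ge2Dr>\|\phi(x)-\phi(y)\|$. ∎

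On fine grids, the factor $n/m$ in the distortion of Bogdanov et al. (2025) is therefore unavoidable for every embedding with $m\ge\log n$.

**Remark.** Theorem 5 needs some assumption on the grid. On $\{0,1\}^n$, Euclidean distortion $D$ corresponds to the Hamming gap $R=D^2r$. Theorem 7 then gives length $O(n/D^2+\log n)$.

## 6 Conclusion

We determined the optimal length of stateless robust distance sketches, up to constant factors and an additive logarithm, for Hamming distance and for $\ell_p$ with $1\le p\le2$. Several questions remain. We do not know whether $O(n/D)$ bits can be achieved in polynomial time, or by a Euclidean hash that compresses both points. Our upper bound holds for every norm, but we have not matched it for $p>2$. Decoders that remember earlier queries lie outside our lower bounds.

## References

- S. Ahmadian, E. Cohen, and U. Stemmer. The cost of compression: Tight quadratic black-box attacks on sketches for $\ell_2$ norm estimation. arXiv:2507.16345, 2025.
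- A. Andoni and P. Indyk. Near-optimal hashing algorithms for approximate nearest neighbor in high dimensions. In *FOCS*, 2006.
- A. Bogdanov, A. Rosen, N. Vafa, and V. Vaikuntanathan. Adaptive robustness of hypergrid Johnson–Lindenstrauss. arXiv:2504.09331, 2025.
- E. Boyle, R. LaVigne, and V. Vaikuntanathan. Adversarially robust property-preserving hash functions. In *ITCS*, 2019.
- W. Brendel, J. Rauber, and M. Bethge. Decision-based adversarial attacks: Reliable attacks against black-box machine learning models. In *ICLR*, 2018.
- S. Chatterjee, R. Peled, Y. Peres, and D. Romik. Gravitational allocation to Poisson points. *Annals of Mathematics*, 172, 2010.
- E. Cohen and U. Stemmer. No escape from the quadratic barrier: Adaptive attacks on linear $\ell_2$ sketches. arXiv:2610.25008, 2026.
- P. Erdős and C. A. Rogers. Covering space with convex bodies. *Acta Arithmetica*, 7, 1962.
- E. Gribelyuk, H. Lin, D. P. Woodruff, H. Yu, and S. Zhou. Lifting linear sketches: Optimal lower bounds and adversarial robustness. In *STOC*, 2025.
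- M. Hardt and D. P. Woodruff. How robust are linear sketches to adaptive inputs? In *STOC*, 2013.
- J. Holmgren, M. Liu, L. Tyner, and D. Wichs. Nearly optimal property preserving hashing. In *CRYPTO*, 2022.
- C. Jarzynski. Nonequilibrium equality for free energy differences. *Physical Review Letters*, 78, 1997.
- R. Jia, D. Dao, B. Wang, F. A. Hubis, N. Hynes, N. M. Gürel, B. Li, C. Zhang, D. Song, and C. J. Spanos. Towards efficient data valuation based on the Shapley value. In *AISTATS*, 2019.
- E. Kushilevitz, R. Ostrovsky, and Y. Rabani. Efficient search for approximate nearest neighbor in high dimensional spaces. *SIAM Journal on Computing*, 30, 2000.
- N. Metropolis, A. W. Rosenbluth, M. N. Rosenbluth, A. H. Teller, and E. Teller. Equation of state calculations by fast computing machines. *Journal of Chemical Physics*, 21, 1953.
- T. Sagawa and M. Ueda. Generalized Jarzynski equality under nonequilibrium feedback control. *Physical Review Letters*, 104, 2010.
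- G. Tardos. Optimal probabilistic fingerprint codes. In *STOC*, 2003.
- J. T. Wang and R. Jia. A note on "Towards efficient data valuation based on the Shapley value". arXiv preprint, 2023.

## Appendix A: Proofs

Throughout, $\lambda$ is the uniform probability measure on the torus or the cube.

### A.1 Proof for Lemma 2

We drop the subscript $a$. Differentiating the Gaussian density gives

$$
\nabla P_tg(y)=t^{-1/2}\,\mathbb E\big[g(y+\sqrt t\xi)\,\xi\big],\qquad
\nabla^2P_tg(y)=t^{-1}\,\mathbb E\big[g(y+\sqrt t\xi)(\xi\xi^\top-I)\big]. \tag{5}
$$

Derivatives of each order are bounded uniformly over $t\ge s$. Hence $G$ is smooth, and we may differentiate under the expectation over $S$.

Since $\partial_tP_th=\frac12\Delta P_th$, integration by parts gives

$$
\frac\tau2\Delta G=\int_0^\infty e^{-t/\tau}\,\partial_tP_th\,dt=-h+\frac1\tau\int_0^\infty e^{-t/\tau}P_th\,dt=G-h.
$$

In particular $|\frac12\Delta G|\le1/\tau$, and so $|P_\nu G-G|=\big|\int_0^\nu P_t(\frac12\Delta G)\,dt\big|\le\nu/\tau$.

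The variable $g(y+\sqrt t\xi)$ lies in $[0,1]$, so its standard deviation is at most $1/2$. For a unit vector $v$, the variable $\langle v,\xi\rangle$ has mean zero and variance one. For a symmetric matrix $W$ with $\|W\|_F=1$, the variable $\langle W,\xi\xi^\top-I\rangle$ has mean zero and variance two. Applying Cauchy–Schwarz in (5) gives $\|\nabla P_tg\|_2\le1/(2\sqrt t)$ and $\|\nabla^2P_tg\|_F\le1/t$. Therefore

$$
\|\nabla G\|_2\le\tfrac12\mathbb E\,S^{-1/2}=\tfrac12\sqrt{\pi/\tau}\le\tau^{-1/2},
$$

$$
\|\nabla^2G\|_F^2\le\mathbb E\,(s+S)^{-2}\le\frac1\tau\int_0^\infty\frac{dt}{(s+t)^2}=\frac1{s\tau}.\qquad∎
$$

### A.2 Proof for Lemma 3

The number of queries is $NM=O(n^5)$.

**Reduction to exact gradients.** By (5), $\widehat\nabla_t$ is conditionally unbiased for $\nabla G(Y_t)$, with mean squared error at most $n/(sM)$. Two Gaussians with covariance $\nu I$ whose means differ by $v$ have total variation distance at most $\|v\|_2/\sqrt\nu$. One step of Algorithm 1 is thus within total variation distance

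$$
\frac\eta{\sqrt\nu}\sqrt{\frac n{sM}}=\frac14\sqrt{\frac{nN}M}=\frac1{400N}
$$

of the exact step

$$
Z_t=\Gamma_A(Y_t),\qquad Y_{t+1}=Z_t+\sqrt\nu\,\zeta_t,\qquad\text{where }\Gamma_a(y)=y+\eta\nabla G_a(y).
$$

The two trajectories can be coupled to agree except with probability $0.01$. We analyze the exact one.

**Volume expansion.** Lemma 2 and $s\le\tau$ give $\|\eta\nabla^2G_a\|_F\le1/4$. By the contraction principle and the inverse function theorem, $\Gamma_a$ is a diffeomorphism of $\mathbb R^n$. It commutes with translations by $B\mathbb Z^n$, so it is also a diffeomorphism of $\mathbb T$.

Let $E_a=\{y:G_a(y)-h_a(y)\ge1/4\}$. On $E_a$, (3) gives $\Delta G_a\ge1/(2\tau)$. We apply $\ln(1+z)\ge z-z^2$, valid for $|z|\le1/2$, to the eigenvalues of $\eta\nabla^2G_a$. On $E_a$ this yields

$$
\ln\det\nabla\Gamma_a\ge\eta\,\Delta G_a-\eta^2\|\nabla^2G_a\|_F^2\ge\frac\eta{2\tau}-\frac{\eta^2}{s\tau}=\frac\eta{4\tau}. \tag{6}
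$$

Define the measures

$$
\pi_{a,t}(U)=\Pr[A=a,\ Y_0,\dots,Y_{t-1}\in E_a,\ Y_t\in U].
$$

Since $X$ is uniform, $\pi_{a,0}\le\lambda$. To obtain $\pi_{a,t+1}$, we restrict $\pi_{a,t}$ to $E_a$, push it forward by $\Gamma_a$, and convolve with a Gaussian. Restriction and convolution cannot increase the supremum of a density. By (6) and injectivity, the pushforward multiplies that supremum by at most $e^{-\eta/(4\tau)}$.

The parameters satisfy $N\eta=4K\tau$, so $\pi_{a,N}\le e^{-K}\lambda$. Summing the total masses over $a$ gives

$$
\Pr[Y_0,\dots,Y_{N-1}\in E_A]\le2^ke^{-K}\le1/n. \tag{7}
$$

**Effect of the added noise.** Let

$$
\varepsilon_t=\sum_{j<t}\big(G(Y_{j+1})-G(Z_j)\big),\qquad W_t=\sum_{j<t}\sqrt\nu\,\zeta_j .
$$

By Lemma 2, each summand of $\varepsilon_t$ has conditional mean at most $\nu/\tau$ in absolute value. By the Gaussian Poincaré inequality and the gradient bound, its conditional variance is at most $\nu/\tau$. Thus $\varepsilon_t$ differs by at most $s/\tau\le c$ from a martingale whose final variance is at most $c$. Kolmogorov's inequality gives

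$$
\Pr\Big[\max_{t\le N}|\varepsilon_t|>\tfrac18\Big]\le256c<0.01. \tag{8}
$$

Doob's inequality for the submartingale $\|W_t\|_2^2$ gives

$$
\Pr\Big[\max_{t\le N}\|W_t\|_2>\tfrac\rho8\Big]\le\frac{64ns}{\rho^2}=0.01. \tag{9}
$$

**Length of the path.** Suppose that none of the events in (7)–(9) occurs, and that $G(X)\ge1/2$. The Hessian bound and Taylor's theorem give $G(Z_j)\ge G(Y_j)+\frac\eta2\|\nabla G(Y_j)\|_2^2$. Summing over $j<t$, we get

$$
1\ge G(Y_t)\ge\frac38+\frac\eta2\sum_{j<t}\|\nabla G(Y_j)\|_2^2\qquad\text{for all }t\le N. \tag{10}
$$

By Cauchy–Schwarz,

$$
\sum_{j<N}\eta\|\nabla G(Y_j)\|_2\le\sqrt{\tfrac54N\eta}=\sqrt{5K\tau}\le\frac\rho4 .
$$

Adding the noise $W_t$, every iterate has the form $X+v$ with $\|v\|_2\le3\rho/8$. Some iterate lies outside $E_A$, and at that iterate (10) gives $h(Y_t)>G(Y_t)-1/4\ge1/8$.

Including the coupling, the exceptional probability is at most $0.03+1/n\le0.04$. ∎

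### A.3 Proof for Lemma 4

The number of queries is $2TM=O(n^5)$, because $\beta\le n$.

**Reduction to exact values.** Each empirical mean has expected absolute error at most $1/(2\sqrt M)$. The function $z\mapsto\min\{1,e^{-z}\}$ is 1-Lipschitz. Using estimates therefore changes the probability of any proposed move by at most $\beta/\sqrt M\le1/(100T)$.

Except with probability $0.01$, the trajectory can be coupled to agree with the exact Metropolis chain for the energy $V_A$, where $V_a=\beta G_a$. Let $\mathsf M_a$ be the transition kernel of the exact chain for $V_a$. Since $P$ is symmetric, $\mathsf M_a$ preserves the measure $e^{-V_a}\lambda$.

**The energy stays low.** The following computation is a form of Jarzynski's identity with feedback (Jarzynski, 1997; Sagawa and Ueda, 2010). For every $t$,

$$
\begin{aligned}
\mathbb E\,e^{V_A(Y_t)-V_A(X)}
&=\sum_a\int_{\{A=a\}}e^{-V_a}\,\big(\mathsf M_a^te^{V_a}\big)\,d\lambda\\
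&\le\sum_a\int_\Omega e^{-V_a}\,\big(\mathsf M_a^te^{V_a}\big)\,d\lambda
=\sum_a\int_\Omega e^{-V_a}e^{V_a}\,d\lambda\le2^k .
\end{aligned}
$$

Markov's inequality, a union bound and (c) give

$$
\Pr\big[\exists\,t\le T:\ G_A(Y_t)>G_A(X)+\tfrac14\big]\le T\,2^ke^{-\beta/4}\le0.01 .
$$

**The chain reaches $F_X$.** Condition on $X=z$, write $V=V_A$, and let $L=\Phi_z-V/(2b)$. For $y\notin F_z$ and a proposal $y'$, put

$$
\gamma=V(y')-V(y),\qquad \varphi=\Phi_z(y')-\Phi_z(y),\qquad \alpha=\min\{1,e^{-\gamma}\}.
$$

The quantities $\alpha-e^{-2b}$ and $1-\gamma/(2b)$ always have the same sign. Also $\mathbb E\gamma\le b$ by (a). Hence

$$
\mathbb E\Big[\alpha\Big(1-\frac\gamma{2b}\Big)\Big]\ge e^{-2b}\Big(1-\frac{\mathbb E\gamma}{2b}\Big)\ge\frac{e^{-2b}}2 .
$$

Using (b) and $0\le\alpha\le1$, the expected change of $L$ in one step is

$$
\mathbb E\Big[\alpha\Big(\varphi-\frac\gamma{2b}\Big)\Big]\ge\mathbb E\Big[\alpha\Big(1-\frac\gamma{2b}\Big)\Big]-\mathbb E(1-\varphi)_+\ge\frac{e^{-2b}}4 .
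$$

Let $\sigma$ be the first time at which the chain is in $F_z$. The values of $L$ lie in an interval of length $H+\beta/(2b)$. Optional stopping and (c) give

$$
\mathbb E\min\{\sigma,T\}\le4e^{2b}\Big(H+\frac\beta{2b}\Big)\le n .
$$

Thus $\Pr[\sigma>T]\le0.01$. The three exceptional probabilities sum to at most $0.03$. ∎

### A.4 Proof for Theorem 5

**Parameters of the Metropolis walk.** Let $w_0=\rho\sqrt n/(4000K)$. By (1), $B\ge2\pi w_0$, so there is $w\in[w_0/2,w_0]$ for which $B/(2\pi w)$ is an integer. The function

$$
\Psi(v)=\sum_{i=1}^n\big(1-\cos(v_i/w)\big)
$$

is then well defined on $\mathbb T$. As a function on $\mathbb R^n$, $w\Psi$ is 1-Lipschitz in $\ell_1$ and satisfies $w\Psi(v)\le\|v\|_1$. Put $\theta=10^4/n\le1$. We apply Lemma 4 with

$$
P=P_{\theta w^2},\quad b=\tfrac12,\quad \beta=8K,\quad \Phi_z(y)=\frac{\Psi(y-z)}{1250},\quad F_z=\Big\{y:\Psi(y-z)\ge\frac n2\Big\}.
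$$

Here $H=n/625$ and $\beta\le n$.

For (a), Lemma 2 gives

$$
PG_a-G_a\le\frac{\theta w_0^2}{\tau}=\frac1{16K}=\frac b\beta .
$$

For (b), a proposal adds an independent $N(0,\theta)$ variable to each angle $v_i/w$. This multiplies the mean of each cosine by $e^{-\theta/2}$. Outside $F_z$, the increment of $\Psi$ therefore has mean

$$
(1-e^{-\theta/2})\big(n-\Psi(y-z)\big)\ge\frac{\theta n}8=1250 .
$$

Its variance is at most $\theta n=10^4$, because the coordinates are independent and the cosine is 1-Lipschitz. The increment $\varphi$ of $\Phi_z$ thus has mean at least $1$ and standard deviation at most $0.08$. It follows that $\mathbb E(1-\varphi)_+\le0.08<1/(4e)$.

For (c), we have $4e(n/625+8K)\le n$ and $2^ke^{-2K}\le n^{-2}\le10^{-4}/n$.

**The adversary.** Run Algorithms 1 and 2 from $X$. For each iterate $Y$ of Algorithm 1, make fifty independent queries $\lfloor Y+\sqrt s\,\xi\rceil$. For each iterate $Y$ of Algorithm 2, make fifty independent queries $\lfloor Y+\sqrt{s+S}\,\xi\rceil$. The total number of queries is $O(n^5)$.

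The stored point $x$ is uniform on $[B]^n$. All its coordinates lie in $[\rho,B-1-\rho]$ except with probability at most $2n\lceil\rho\rceil/B\le0.01$. Assume this event and the events of Lemmas 3 and 4. Together they have probability at least $0.92$. We show that one of the sampled distributions is then a failure distribution.

**Case $G(X)\ge1/2$.** Take the iterate $Y$ from Lemma 3. The query $y=\lfloor Y+\sqrt s\,\xi\rceil$ is rejected with probability greater than $1/8$. By Markov's inequality, $\|\sqrt s\,\xi\|_2\le\rho/8$ except with probability $0.01$.

Each of the two roundings moves a point by at most $\sqrt n/2$ in $\ell_2$. Hence, on this event, $y\equiv x+v\pmod B$ for an integer vector $v$ with

$$
\|v\|_2\le\frac{3\rho}8+\frac\rho8+\sqrt n\le\rho .
$$

The condition on the coordinates of $x$ ensures that $y=x+v$ without reduction modulo $B$. Therefore $\|y-x\|_p\le n^{1/p-1/2}\rho=r$. The answer is wrong with probability at least $1/8-0.01>1/10$.

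**Case $G(X)<1/2$.** Take the iterate $Y$ from Lemma 4. Then $\Psi(Y-X)\ge n/2$, and the query $y=\lfloor Y+\sqrt{s+S}\,\xi\rceil$ is accepted with probability $1-G(Y)\ge1/4$.

Since $\mathbb E\|\sqrt{s+S}\,\xi\|_1\le n\sqrt{2\tau}$, the perturbation has $\ell_1$ norm at most $15n\sqrt\tau$ except with probability $0.1$. The two roundings contribute at most $n$ in $\ell_1$. On this event, periodicity and the Lipschitz property give

$$
\|y-x\|_1\ge w\Psi(y-x)\ge w\Psi(Y-X)-15n\sqrt\tau-n\ge nw_0\Big(\frac14-\frac{15\sqrt\tau}{w_0}-\frac1{w_0}\Big).
$$

By (2), $\sqrt\tau/w_0=400\sqrt{K/n}\le400\sqrt c$. Since $\rho\ge2\sqrt n$, we also have $1/w_0\le2000c$. With $c=10^{-10}$, the bracket is at least $1/8$, and so

$$
\|y-x\|_1\ge\frac{nw_0}8=\frac{D\rho\sqrt n}{32000\,c}\ge D\rho\sqrt n .
$$

It follows that $\|y-x\|_p\ge n^{1/p-1}\|y-x\|_1\ge Dr$. The answer is wrong with probability at least $1/4-0.1>1/10$.

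In either case, the fifty queries from the failure distribution produce a wrong answer except with probability $0.006$. The adversary succeeds with probability at least $0.92-0.006>0.9$. ∎
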